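\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Short Proofs and Corrected Riccati Criteria for Time-Inconsistent Linear-Quadratic Control of Discrete-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
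\maketitle

\noindent{\bf Abstract:} Li, Ni and Zhang characterized open-loop and linear feedback equilibria of a finite-horizon, time-inconsistent stochastic linear-quadratic problem by maximum principles and by Riccati equations with Moore--Penrose gains. We show that their two Riccati criteria are false as stated, and give short proofs of corrected criteria under the original hypotheses, with no definiteness or invertibility assumption. For system matrices independent of the initial time, a single backward induction shows that open-loop equilibria exist for all initial pairs if and only if a convexity condition holds and a Riccati recursion, augmented by the kernel of each step, is solvable. For general system matrices, one expansion of a quadratic form characterizes all linear feedback equilibria. We also recover both maximum principles in full and the sufficiency of both original criteria, the open-loop one after correcting a transpose.

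\section{Introduction}

Let $\T=\{0,\dots,N-1\}$ and $\T_t=\{t,\dots,N-1\}$. Let $(\mathcal F_k)_{k\ge-1}$ be a filtration, and write $\E_k=\E(\,\cdot\,|\mathcal F_{k-1})$. For $k\in\T$, let $w_k$ be a real $\mathcal F_k$-measurable variable with $\E_kw_k=0$ and $\E_kw_k^2=1$. We study the system
\begin{equation}\label{sys}
X_{k+1}=A_{t,k}X_k+B_{t,k}u_k+(C_{t,k}X_k+D_{t,k}u_k)w_k,\qquad X_t=x,\quad k\in\T_t,
\end{equation}
with state in $\R^n$ and control in $\R^m$, and the cost
\begin{equation}\label{cost}
J(t,x;u)=\sum_{k=t}^{N-1}\E\big[X_k^TQ_{t,k}X_k+u_k^TR_{t,k}u_k\big]+\E\big[X_N^TG_tX_N\big].
\end{equation}
All matrices are deterministic. The weights $Q_{t,k},R_{t,k},G_t$ are symmetric and may be indefinite or singular.

\medskip
\noindent\textbf{Problem (LQ).} Given an initial pair $(t,x)$, minimize \eqref{cost} subject to \eqref{sys} over square-integrable controls with $u_k$ measurable with respect to $\mathcal F_{k-1}$.
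\medskip

Since the data depend on $t$, a minimizer need not remain optimal later. Following Strotz \cite{Strotz}, one regards each time $k$ as a player who selects $u_k$ and pays $J(k,\cdot\,;\cdot)$. In an open-loop equilibrium no player gains by deviating while the later \emph{actions} are held fixed. In a feedback equilibrium the later \emph{gains} are held fixed.

Li, Ni and Zhang \cite{LNZ} give a maximum principle for each notion (their Theorems 2.4 and 3.2). Their main results are two Riccati criteria (their Theorems 2.6 and 3.3). These assert that equilibria exist exactly when a backward recursion meets certain constraints, where every player uses the Moore--Penrose solution of its first-order condition. The following example shows that neither criterion can be proved as stated.

\begin{example}\label{ex1}
Let $N=2$, $n=m=1$ and $X_{k+1}=X_k+u_k$. Player $1$ has zero cost, and Player $0$ pays $\E[X_2^2-u_0^2]$. The Moore--Penrose rule selects $u_1=0$. Player $0$ then faces $\E[x^2+2xu_0]$, which has no minimum for $x\ne0$, and both criteria fail.

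Nevertheless, both equilibria exist, because Player $1$ accepts any action. Against the fixed action $u_1=-x$, the cost of Player $0$ vanishes identically, so $(0,-x)$ is an open-loop equilibrium. Against the rule $u_1=X_1$, that cost is $\E[4(x+u_0)^2-u_0^2]$, so the gains $(-4/3,1)$ form a feedback equilibrium.
\end{example}

We therefore keep the existence statements and hypotheses of \cite{LNZ} and correct the matrix conditions. Theorem \ref{thm:open} is the exact open-loop criterion; as in \cite{LNZ}, it concerns system matrices independent of the initial time. Theorem \ref{thm:fb} is the exact feedback criterion for general data. Theorems \ref{thm:mp} and \ref{thm:mpfb} are the two maximum principles, unchanged. Corollaries \ref{cor:open} and \ref{cor:fb} recover the sufficiency of the original criteria, with a transpose corrected in the open-loop one, and their necessity under additional conditions. All proofs are self-contained.

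The two equilibrium notions go back, for LQ problems, to Hu, Jin and Zhou \cite{HJZ} and to Yong \cite{Yong}. The closest simplifications of \cite{LNZ} known to us are those of Ni, Zhang and Krstic \cite{NZK} and Ni, Li, Zhang and Krstic \cite{NLZK}. They treat more general mean-field models and replace directional derivatives by a cost-difference formula. Appendix A is their argument in operator notation. Our feedback proof is the classical evaluation of a fixed policy used for dynamic games \cite{BO}. Generalized Riccati equations with Moore--Penrose inverses for indefinite stochastic LQ control are studied in \cite{ACZ}.

The new step is an induction that describes the whole set of adjoint values attainable from a given state, so that necessity and sufficiency come from one computation. It has two precedents. Ji and Liu \cite{JL} reduce each step of a forward-backward difference equation to a linear system for two conditional moments, in order to decide unique solvability. Carrying extra linear data along a Riccati recursion is also familiar in constrained LQ control \cite{VDD}. We do not know of an earlier statement of Theorem \ref{thm:open}.

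Sections 2 and 3 treat the two equilibria. Section 4 compares the results and their proofs, Section 5 contains examples, and Section 6 concludes.

\section{Open-loop equilibrium controls}

Let $L_k^d$ be the space of square-integrable $\mathcal F_{k-1}$-measurable $\R^d$-valued variables, with $\ip{\xi}{\eta}=\E\,\xi^T\eta$. An initial pair $(t,x)$ has $x\in L_t^n$, and a control has $u_k\in L_k^m$. We absorb the noise into the bounded operators
\[
\bA_{t,k}=A_{t,k}+w_kC_{t,k}:L_k^n\to L_{k+1}^n,\qquad
\bB_{t,k}=B_{t,k}+w_kD_{t,k}:L_k^m\to L_{k+1}^n .
\]
Omitting indices, and for any deterministic $n\times n$ matrix $P$, conditioning gives
\begin{equation}\label{adj}
\bA^*Z=A^T\E_kZ+C^T\E_k(w_kZ),\qquad \bA^*P\bB=A^TPB+C^TPD .
\end{equation}
The same formulas hold with $\bA$ or $\bB$ in either position. In particular, products such as $\bA^*P\bB$ are ordinary matrices.

For $g\in L_k^m$ and a symmetric matrix $W$, we shall use the equivalence
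\begin{equation}\label{quad}
2\ip{g}{v}+\ip{Wv}{v}\ge0\ \text{ for all }v\in L_k^m
\quad\Longleftrightarrow\quad g=0\ \text{ and }\ W\ge0 .
\end{equation}
To prove the forward implication, take $v=-\varepsilon g$ with $\varepsilon\downarrow0$, and then take $v$ constant. The converse is clear.

\begin{definition}
Let $u$ be a control on $\T_t$, and let $X_t=x$ and $X_{k+1}=\bA_{k,k}X_k+\bB_{k,k}u_k$. Then $u$ is an \emph{open-loop equilibrium control} for $(t,x)$ if, for all $k\in\T_t$ and $v\in L_k^m$,
\[
J\big(k,X_k;(u_k,u_{k+1},\dots,u_{N-1})\big)\le J\big(k,X_k;(u_k+v,u_{k+1},\dots,u_{N-1})\big).
\]
\end{definition}

The state and adjoint of Player $k$ are defined, for $\ell\in\T_k$, by
\begin{equation}\label{fbs}
\begin{aligned}
X^k_{\ell+1}&=\bA_{k,\ell}X^k_\ell+\bB_{k,\ell}u_\ell,& X^k_k&=X_k,\\
Z^k_\ell&=Q_{k,\ell}X^k_\ell+\bA_{k,\ell}^*Z^k_{\ell+1},& Z^k_N&=G_kX^k_N .
\end{aligned}
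\end{equation}
For a given $u$ these recursions have exactly one solution. We also define the symmetric matrices
\begin{equation}\label{lde}
S_{k,N}=G_k,\qquad S_{k,\ell}=Q_{k,\ell}+\bA_{k,\ell}^*S_{k,\ell+1}\bA_{k,\ell},\qquad
\Gamma_k=R_{k,k}+\bB_{k,k}^*S_{k,k+1}\bB_{k,k}.
\end{equation}

\begin{theorem}\label{thm:mp}
A control $u$ is an open-loop equilibrium control for $(t,x)$ if and only if, for every $k\in\T_t$, it satisfies the stationarity condition
\begin{equation}\label{stat}
R_{k,k}u_k+\bB_{k,k}^*Z^k_{k+1}=0
\end{equation}
and the convexity condition
\begin{equation}\label{conv}
q_k(v):=\ip{R_{k,k}v}{v}+\sum_{\ell=k+1}^{N-1}\ip{Q_{k,\ell}Y_\ell}{Y_\ell}+\ip{G_kY_N}{Y_N}\ge0,\qquad v\in L_k^m,
\end{equation}
where $Y_{k+1}=\bB_{k,k}v$ and $Y_{\ell+1}=\bA_{k,\ell}Y_\ell$. Moreover, \eqref{conv} is equivalent to $\Gamma_k\ge0$.
\end{theorem}

\noindent\emph{Proof.} See Appendix A. \hfill$\square$

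\medskip
For the rest of this section, \emph{the system matrices do not depend on the initial time}, and we write $\bA_k,\bB_k$, and so on. The weights may still depend on it. All players now see the same state $X$.

We define $n\times n$ matrices $P_{j,k}$ and $n\times d_k$ matrices $V_{j,k}$ for $j\in\T$, $j\le k$. Start with $P_{j,N}=G_j$ and $d_N=0$, so that $V_{j,N}$ has no columns. At step $k=N-1,\dots,0$, form
\begin{equation}\label{blocks}
\begin{aligned}
\wh W_k&=\big[\,R_{k,k}+\bB_k^*P_{k,k+1}\bB_k,\ \ B_k^TV_{k,k+1},\ \ D_k^TV_{k,k+1}\,\big],
\qquad H_k=\bB_k^*P_{k,k+1}\bA_k,\\
M_{j,k}&=\big[\,\bA_k^*P_{j,k+1}\bB_k,\ \ A_k^TV_{j,k+1},\ \ C_k^TV_{j,k+1}\,\big].
\end{aligned}
\end{equation}
Choose a solution $K_k$ of
\begin{equation}\label{gain}
\wh W_kK_k+H_k=0,
\end{equation}
and a matrix $\Pi_k$ whose $d_k$ columns are a basis of $\ker\wh W_k$. Then set
\begin{equation}\label{ric}
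P_{j,k}=Q_{j,k}+\bA_k^*P_{j,k+1}\bA_k+M_{j,k}K_k,\qquad V_{j,k}=M_{j,k}\Pi_k .
\end{equation}
The recursion is called \emph{solvable} if \eqref{gain} has a solution at every step.

\begin{theorem}\label{thm:open}
Suppose that the system matrices do not depend on the initial time. Then the following are equivalent.
\begin{enumerate}
\item[(i)] An open-loop equilibrium control exists for every $(t,x)\in\T\times\R^n$.
\item[(ii)] $\Gamma_k\ge0$ for all $k\in\T$, and \eqref{blocks}--\eqref{ric} is solvable for some choice of the $K_k,\Pi_k$.
\item[(iii)] $\Gamma_k\ge0$ for all $k\in\T$, and \eqref{blocks}--\eqref{ric} is solvable however these choices are made.
\end{enumerate}
In that case an equilibrium also exists for every random initial state $x\in L_t^n$.
\end{theorem}

\noindent\emph{Proof.} Call a control starting at $(k,\xi)$ \emph{stationary} if it satisfies \eqref{stat} at all times in $\T_k$. The backward equation in \eqref{fbs}, run along its state, defines $Z_k^j$ for every player $j\le k$. Consider the assertion
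\begin{quote}
$(\mathrm C_k)$\quad For each $\xi\in L_k^n$, the families $(Z_k^j)_{j\le k}$ produced by stationary controls from $(k,\xi)$ are exactly the families $(P_{j,k}\xi+V_{j,k}\eta)_{j\le k}$ with $\eta\in L_k^{d_k}$.
\end{quote}
It holds for $k=N$, where the control is empty.

Assume $(\mathrm C_{k+1})$, and fix $\xi$. After a first action $u_k$, the stationary continuations produce exactly the families
\[
Z^j_{k+1}=P_{j,k+1}(\bA_k\xi+\bB_ku_k)+V_{j,k+1}\eta',\qquad \eta'\in L_{k+1}^{d_{k+1}} .
\]
Let $v$ be the column vector with blocks $u_k$, $\E_k\eta'$ and $\E_k(w_k\eta')$. Every $v=(u_k,\alpha,\beta)$ in $L_k^{m+2d_{k+1}}$ arises in this way, from $\eta'=\alpha+w_k\beta$. By \eqref{adj}, the remaining condition \eqref{stat} at time $k$ and the adjoint equation read
\begin{equation}\label{step}
\wh W_kv+H_k\xi=0,\qquad Z_k^j=(Q_{j,k}+\bA_k^*P_{j,k+1}\bA_k)\xi+M_{j,k}v .
\end{equation}
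Two conclusions follow.
\begin{enumerate}
\item[(a)] If a stationary control from $(k,\xi)$ exists for every $\xi\in\R^n$, then the range of $H_k$ lies in that of $\wh W_k$. Hence \eqref{gain} has a solution.
\item[(b)] If $K_k$ is any solution of \eqref{gain}, the solutions of the first equation in \eqref{step} are $v=K_k\xi+\Pi_k\eta$ with $\eta\in L_k^{d_k}$. Substituting in the second equation gives $(\mathrm C_k)$.
\end{enumerate}

Under (i), Theorem \ref{thm:mp} gives $\Gamma_k\ge0$ and stationary controls from all deterministic pairs. Applying (a) and (b) at each step proves (iii), which implies (ii). Under (ii), (b) proves every $(\mathrm C_k)$. So every initial pair has a stationary control, and this is an equilibrium by Theorem \ref{thm:mp}. \hfill$\square$

\medskip
Let $W^\dagger$ denote the Moore--Penrose inverse of $W$. The recursion of \cite{LNZ} has no matrices $V_{j,k}$:
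\begin{equation}\label{old}
\begin{aligned}
P^\circ_{j,k}&=Q_{j,k}+\bA_k^*P^\circ_{j,k+1}\bA_k-\big(\bA_k^*P^\circ_{j,k+1}\bB_k\big)W_k^{\circ\dagger}H^\circ_k,\qquad P^\circ_{j,N}=G_j,\\
W^\circ_k&=R_{k,k}+\bB_k^*P^\circ_{k,k+1}\bB_k,\qquad H^\circ_k=\bB_k^*P^\circ_{k,k+1}\bA_k .
\end{aligned}
\end{equation}
Its constraint at time $k$ is
\begin{equation}\label{oldc}
W_k^\circ W_k^{\circ\dagger}H_k^\circ=H_k^\circ .
\end{equation}
In \cite{LNZ}, the factor in parentheses in \eqref{old} is printed as $(\bB_k^*P^\circ_{j,k+1}\bA_k)^T$. The two agree when $P^\circ_{j,k+1}$ is symmetric. Example \ref{ex3} shows that the correction is needed in general.

\begin{corollary}\label{cor:open}
Suppose that the system matrices do not depend on the initial time.
\begin{enumerate}
\item[(a)] If $\Gamma_k\ge0$ and \eqref{oldc} hold for all $k$, then $u_k=-W_k^{\circ\dagger}H_k^\circ X_k$ is an open-loop equilibrium control for every initial pair.
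\item[(b)] Suppose that, for each $k$ at which \eqref{oldc} holds,
\begin{equation}\label{ker}
\ker W_k^\circ\subseteq\ker\big(\bA_k^*P^\circ_{j,k+1}\bB_k\big)\qquad\text{for all }j<k .
\end{equation}
Then the conditions in (a) are also necessary for statement (i) of Theorem \ref{thm:open}. This applies if $W_1^\circ,\dots,W_{N-1}^\circ$ are invertible, or if $Q_{j,k}$ and $G_j$ do not depend on $j$.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof.} (a) Backward substitution gives $Z_k^j=P^\circ_{j,k}X_k$. The left side of \eqref{stat} is then $(H_k^\circ-W_k^\circ W_k^{\circ\dagger}H_k^\circ)X_k=0$, and Theorem \ref{thm:mp} applies.

(b) Assume (i), so that (iii) holds. Suppose inductively that $P_{j,k+1}=P^\circ_{j,k+1}$ and $V_{j,k+1}=0$ for $j\le k$. Then $\wh W_k=[W_k^\circ,0,0]$, so solvability of \eqref{gain} gives \eqref{oldc}. Choose $K_k$ with blocks $-W_k^{\circ\dagger}H_k^\circ,0,0$. Then $P_{j,k}=P^\circ_{j,k}$, and \eqref{ker} gives $V_{j,k}=0$ for $j<k$. This completes the induction.

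Condition \eqref{ker} is trivial for invertible $W_k^\circ$. If $Q_{j,k}$ and $G_j$ do not depend on $j$, then $P^\circ_{j,k}$ is symmetric and independent of $j$, by induction. Transposing \eqref{oldc} then gives $\bA_k^*P^\circ_{j,k+1}\bB_k=H_k^{\circ T}=H_k^{\circ T}W_k^{\circ\dagger}W_k^\circ$, which implies \eqref{ker}. \hfill$\square$

\begin{remark}
Assertion $(\mathrm C_k)$ depends on the $V_{j,k}$ only through the column space of the matrix obtained by stacking them. Dependent columns of that matrix may be deleted after each step, which keeps $d_k\le n(k+1)$.
\end{remark}

\section{Linear feedback equilibrium strategies}

The system matrices may again depend on the initial time. Fix arbitrary $m\times n$ matrices $\Phi=(\Phi_0,\dots,\Phi_{N-1})$, and put
\[
\bF_{k,\ell}=\bA_{k,\ell}+\bB_{k,\ell}\Phi_\ell,\qquad \wt Q_{k,\ell}=Q_{k,\ell}+\Phi_\ell^TR_{k,\ell}\Phi_\ell .
\]
Let $J^\Phi(k,\xi;a)$ be the cost $J(k,\xi;u)$ of the control that takes the action $a\in L_k^m$ at time $k$ and afterwards applies $\Phi_\ell$ to the current state of Player $k$'s system.

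\begin{definition}
$\Phi$ is a \emph{linear feedback equilibrium strategy} if
\[
J^\Phi(k,X_k;\Phi_kX_k)\le J^\Phi(k,X_k;a)
\]
for all $(t,x)\in\T\times\R^n$, $k\in\T_t$ and $a\in L_k^m$, where $X_t=x$ and $X_{k+1}=\bF_{k,k}X_k$.
\end{definition}

\begin{theorem}\label{thm:mpfb}
$\Phi$ is a linear feedback equilibrium strategy if and only if the following two conditions hold for all $(t,x)\in\T\times\R^n$ and $k\in\T_t$.
\begin{enumerate}
\item[(a)] The solution of
\[
X^k_{\ell+1}=\bF_{k,\ell}X^k_\ell,\quad X^k_k=X_k,\qquad
Z^k_\ell=\wt Q_{k,\ell}X^k_\ell+\bF_{k,\ell}^*Z^k_{\ell+1},\quad Z^k_N=G_kX^k_N
\]
satisfies $R_{k,k}\Phi_kX_k+\bB_{k,k}^*Z^k_{k+1}=0$.
\item[(b)] Condition \eqref{conv} holds with $\bA_{k,\ell}$ and $Q_{k,\ell}$ replaced by $\bF_{k,\ell}$ and $\wt Q_{k,\ell}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix B. \hfill$\square$

\medskip
The Riccati criterion can be proved without this theorem. Define
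\begin{equation}\label{fbric}
\begin{aligned}
\wt P_{k,\ell}&=\wt Q_{k,\ell}+\bF_{k,\ell}^*\wt P_{k,\ell+1}\bF_{k,\ell},\qquad \wt P_{k,N}=G_k,\\
\wt W_k&=R_{k,k}+\bB_{k,k}^*\wt P_{k,k+1}\bB_{k,k},\qquad \wt H_k=\bB_{k,k}^*\wt P_{k,k+1}\bA_{k,k}.
\end{aligned}
\end{equation}
The matrices $\wt P_{k,\ell}$ and $\wt W_k$ are symmetric. Note that $\wt W_k$ and $\wt H_k$ involve only $\Phi_{k+1},\dots,\Phi_{N-1}$.

\begin{theorem}\label{thm:fb}
$\Phi$ is a linear feedback equilibrium strategy if and only if
\begin{equation}\label{fbc}
\wt W_k\ge0,\qquad \wt W_k\Phi_k+\wt H_k=0,\qquad k\in\T .
\end{equation}
Thus such a strategy exists exactly when \eqref{fbric}--\eqref{fbc} has a solution $(\wt P,\Phi)$.
\end{theorem}

\noindent\emph{Proof.} By backward induction in \eqref{fbric}, following $\Phi$ from the state $\zeta$ at time $\ell$ costs Player $k$ the amount $\ip{\wt P_{k,\ell}\zeta}{\zeta}$. Take $\ell=k+1$ and $\zeta=\bA_{k,k}\xi+\bB_{k,k}a$, and add the cost at time $k$. This gives
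\[
J^\Phi(k,\xi;a)=J^\Phi(k,\xi;0)+2\ip{\wt H_k\xi}{a}+\ip{\wt W_ka}{a}.
\]
Hence
\[
J^\Phi(k,\xi;\Phi_k\xi+v)-J^\Phi(k,\xi;\Phi_k\xi)=2\ip{(\wt W_k\Phi_k+\wt H_k)\xi}{v}+\ip{\wt W_kv}{v}.
\]
So \eqref{fbc} is sufficient. For necessity, take $t=k$ and an arbitrary $\xi=x\in\R^n$, and apply \eqref{quad}. \hfill$\square$

\begin{corollary}\label{cor:fb}
Define $\Phi^\circ$ backward in time by \eqref{fbric} and $\Phi^\circ_k=-\wt W_k^\dagger\wt H_k$. In (a) and (b), $\wt W_k$ and $\wt H_k$ are those of $\Phi^\circ$.
\begin{enumerate}
\item[(a)] If $\wt W_k\ge0$ and $\wt W_k\wt W_k^\dagger\wt H_k=\wt H_k$ for all $k$, then $\Phi^\circ$ is a linear feedback equilibrium strategy.
\item[(b)] If $\wt W_1,\dots,\wt W_{N-1}$ are invertible, the conditions in (a) are also necessary for such a strategy to exist.
\item[(c)] If $Q_{t,k}\ge0$, $R_{t,k}>0$ and $G_t\ge0$ for all $t,k$, there is exactly one such strategy.
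\end{enumerate}
\end{corollary}

\noindent\emph{Proof.} The conditions in (a) are \eqref{fbc} for $\Phi^\circ$. In (b), \eqref{fbc} forces any equilibrium to agree with $\Phi^\circ$ at times $N-1,\dots,1$ in turn. It therefore has the same $\wt W_k$ and $\wt H_k$ for all $k$, and \eqref{fbc} gives the conditions in (a). In (c), $\wt P_{k,\ell}\ge0$ and $\wt W_k>0$ for every $\Phi$, so \eqref{fbc} determines $\Phi_{N-1},\dots,\Phi_0$ in turn. \hfill$\square$

\section{Comparison}

Both necessity proofs in \cite{LNZ} pass from an equation $Wu+HX=0$ to $u=-W^\dagger HX$. This discards a component in $\ker W$, which is immaterial to the current player but may matter to an earlier one. When the data do not depend on the initial time, the loss is harmless in the open-loop problem, by Corollary \ref{cor:open}(b).

The two equilibria need different corrections. Open-loop adjoints are linear in the later actions, so the discarded components form a linear space. The matrices $V_{j,k}$ record that space, and the choice of $K_k$ then has no effect on solvability. Feedback costs are not linear in the later gains. There the choice does matter, and Theorem \ref{thm:fb} leaves the gains as unknowns.

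As for the proofs, \cite{LNZ} computes first and second directional derivatives for each equilibrium notion. It then decouples the forward-backward equations separately for sufficiency and necessity, with a nested induction for open-loop necessity. The papers \cite{NZK,NLZK} remove the derivatives. They retain a separate decoupling lemma for controls assumed to be in feedback form, and \cite{NLZK} also reaches feedback equilibria through adjoint equations. Here the single pair of equations \eqref{step} gives both open-loop implications, with no assumption on the form of the control. The feedback criterion uses no adjoint equation, and its maximum principle follows by substitution.

\section{Examples}

In all examples $m=n$, $A_k=B_k=I$ and $C_k=D_k=0$. Weights that are not listed are zero.

\begin{example}[The original criteria are not necessary]
Example \ref{ex1} has $N=2$, $n=1$, $R_{0,0}=-1$ and $G_0=1$. Recursion \eqref{old} gives $W_1^\circ=H_1^\circ=0$ and $P^\circ_{0,1}=1$. Hence $W_0^\circ=0$ and $H_0^\circ=1$, which violates \eqref{oldc}. The augmented recursion, with $K_1=0$ and $\Pi_1=1$, gives $V_{0,1}=1$, $\wh W_0=[0,1,0]$ and $H_0=1$. It is solvable, and $\Gamma_0=\Gamma_1=0$.

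For feedback, $\wt W_1=\wt H_1=0$, $\wt W_0=(1+\Phi_1)^2-1$ and $\wt H_0=(1+\Phi_1)^2$. So $\Phi_1$ extends to an equilibrium exactly when $|1+\Phi_1|>1$. This excludes $\Phi_1^\circ=0$.
\end{example}

\begin{example}[Other gains do not repair the open-loop criterion]
Let $N=3$ and $n=1$, with $R_{0,0}=G_0=Q_{1,2}=1$ and $Q_{0,1}=-1$. Then $(\Gamma_0,\Gamma_1,\Gamma_2)=(1,1,0)$. Condition \eqref{stat} is empty for Player $2$, reads $X_2=0$ for Player $1$, and reads $\E_0X_3=x$ for Player $0$. Thus $(0,-x,x)$, $(-x,0)$ and $0$ are equilibria for $(0,x)$, $(1,x)$ and $(2,x)$, respectively.

However, every equilibrium for $(0,x)$ has $X_2=0$ and $\E_0u_2=x$. No rule $u_2=f(X_2)$ can serve for all $x$. So replacing the Moore--Penrose gains in \eqref{old} by other gains would not give a necessary condition.
\end{example}

\begin{example}[The transpose]\label{ex3}
Let $N=3$ and $n=2$, with $R_{0,0}=Q_{1,2}=I$, $Q_{0,1}=-I$ and
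\[
G_0=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
G_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
R_{2,2}=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
Then $\Gamma_0=G_0\ge0$ and $\Gamma_1=\Gamma_2=I$. With the transpose as printed in \cite{LNZ}, the recursion gives $W_2^\circ=W_1^\circ=H_1^\circ=I$ and
\[
P^\circ_{0,2}=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad
W_0^\circ=P^\circ_{0,2}-(P^\circ_{0,2})^T=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
All printed constraints therefore hold. But \eqref{stat} for Players $1$ and $2$ forces $X_2=X_3=0$, and \eqref{stat} for Player $0$ then becomes $u_0-X_1=-x=0$. There is no equilibrium for $(0,x)$ with $x\ne0$.
\end{example}

\section{Conclusion}

The two Riccati criteria of \cite{LNZ} fail as stated, but each has an exact replacement with a short proof under the same hypotheses. For open-loop equilibria, with system matrices independent of the initial time, the recursion must carry the kernel of each step. For linear feedback equilibria, the gains must range over all solutions of their first-order conditions. We have not treated the mean-field models of \cite{NZK,NLZK}.

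\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:mp}}

Fix $k$, and write $Q_{k,N}=G_k$. Replacing $u_k$ by $u_k+v$ adds $Y_\ell$ to $X_\ell^k$ for $\ell>k$. The cost of Player $k$ therefore changes by
\[
2\ip{R_{k,k}u_k}{v}+2\sum_{\ell=k+1}^{N}\ip{Q_{k,\ell}X^k_\ell}{Y_\ell}+q_k(v).
\]
For $k<\ell<N$, equations \eqref{fbs} and \eqref{lde} give
\begin{align*}
\ip{Q_{k,\ell}X^k_\ell}{Y_\ell}&=\ip{Z^k_\ell}{Y_\ell}-\ip{Z^k_{\ell+1}}{Y_{\ell+1}},\\
\ip{Q_{k,\ell}Y_\ell}{Y_\ell}&=\ip{S_{k,\ell}Y_\ell}{Y_\ell}-\ip{S_{k,\ell+1}Y_{\ell+1}}{Y_{\ell+1}}.
\end{align*}
For $\ell=N$ the same identities hold without the subtracted terms. Both sums telescope. Since $Y_{k+1}=\bB_{k,k}v$, we obtain $q_k(v)=\ip{\Gamma_kv}{v}$, and the change in cost is
\[
2\ip{R_{k,k}u_k+\bB_{k,k}^*Z^k_{k+1}}{v}+\ip{\Gamma_kv}{v}.
\]
Now apply \eqref{quad}. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm:mpfb}}

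Backward substitution gives $Z^k_\ell=\wt P_{k,\ell}X^k_\ell$, so the condition in (a) reads $(\wt W_k\Phi_k+\wt H_k)X_k=0$. This holds for all initial pairs exactly when $\wt W_k\Phi_k+\wt H_k=0$, since we may take $t=k$. The second telescoping identity in Appendix A, with $\bF,\wt Q,\wt P$ in place of $\bA,Q,S$, shows that the form in (b) is $\ip{\wt W_kv}{v}$. Thus (a) and (b) together are \eqref{fbc}, and Theorem \ref{thm:fb} applies. \hfill$\square$

\end{document}
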